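\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A short derivation of the traffic phases of a metro line with a junction, and their range of validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Schanzenbächer et al.\ gave a closed formula for the average train time-headway on a metro line whose central part feeds two branches in turn. This paper derives the formula, for all numbers of segments, from the condition that three intervals have a common point. No spectral theorem and no classification of cycles is needed. Provided that none of its denominators vanishes, the formula gives the smallest headway of an evenly spaced timetable. It also gives the common growth rate of the Max-plus system that imposes all the constraints of the model at every step. The original theorem attaches the formula to a product of two matrices, and a one-train example shows that it is false in that form. Under the same proviso, we determine the growth rates of the product when all three parts have odd numbers of segments. We also determine the exact headway, which can be smaller, when each branch constrains only every second departure.
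\end{abstract}

\section{Introduction and literature review}

On a metro line with a junction, the frequency depends on the number of trains and on how they are shared between the branches. Schanzenbächer, Farhi, Christoforou, Leurent and Gabriel~\cite[Theorem~2]{SFCLG17} express this dependence by a formula in which the time-headway is the largest of seven explicit terms. The model and the formula studied here are theirs.

Their work extends that of Farhi et al.~\cite{FNHL16} on lines without a junction. Their proof multiplies two Max-plus matrices, lists the cycles of the product on one example, and applies the Max-plus spectral theorem~\cite{BCOQ92}. The model is also presented in~\cite{Far19}. The thesis~\cite[Section~3.3]{Sch20} returns to it at greater length with a product of four matrices, which we do not examine. Alternating services are studied with similar models in~\cite{FFCS20}.

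We ask instead whether the trains can run at a constant headway $h$. Each of the three parts of the line confines the time offset between the divergence and the merge to an interval. The formula says exactly that these intervals are nonempty and meet. A comparison argument then gives the growth rate and the stationary regime.

The tools are classical. For periodic schedules and their relation to earliest schedules, see Reiter~\cite{Rei68} and Munier Kordon~\cite{Mun11}. Adding intervals in series and intersecting them in parallel is standard for tensions on series-parallel graphs; see for example~\cite{BM03}. For the passage from a bounded orbit to an eigenvector, see~\cite{GG04}. We prove everything that we use.

One point of the original statement has to change. It is made for the product $A^{(2)}\otimes A^{(1)}$ of the matrices of the odd and even steps, and this product need not have a common growth rate. We prove all the conclusions of~\cite[Theorem~2]{SFCLG17}, with the same formula, for the sum $A^{(1)}\oplus A^{(2)}$, whenever the formula has no zero denominator (Theorem~\ref{thm-main}).

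After a comparison lemma, we recall the model and give this proof. Section~\ref{sec-other}, on which the proof does not depend, contains the counterexample and the corrected formulas for the two dynamics written in~\cite{SFCLG17}: the product, for odd numbers of segments, and the alternating dynamics, for all numbers of segments.

\section{Review on Max-plus systems and regular timetables}

Consider a finite strongly connected directed graph in which each arc $e$ has a weight $W(e)>0$ and an integer duration $D(e)\geq 0$. Weights and durations add along walks. The associated Max-plus system is
\begin{equation}\label{eq-sys}
  x^k_w=\max_{e:\,v\to w}\big\{x_v^{k-D(e)}+W(e)\big\},\qquad k\geq 1,
\end{equation}
where the finitely many initial values needed are arbitrary real numbers.

A \emph{regular timetable} with headway $h$ is a family $x_v^k=\phi_v+kh$ that satisfies~(\ref{eq-sys}) with $\geq$ in place of $=$. This means that
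\begin{equation}\label{eq-tt}
  \phi_w\geq\phi_v+W(e)-hD(e)\quad\text{for all } e:v\to w.
\end{equation}
If it satisfies~(\ref{eq-sys}) with equality, it is a \emph{stationary regime}. In the terms of~\cite{SFCLG17}, $h$ is then a generalized eigenvalue with eigenvector $\phi$. As in the spectral theorem used there, uniqueness of the regime refers to $h$.

\begin{lemma}\label{lem}
Suppose that there is a regular timetable with headway $h$, and a nonempty closed walk with $W=hD$. Then the initial values determine a unique solution of~(\ref{eq-sys}), and $x_v^k=kh+O(1)$ for all $v$. A stationary regime exists, and every stationary regime has headway $h$.
\end{lemma}

\begin{proof}
By~(\ref{eq-tt}), $\phi$ increases strictly along arcs of duration zero. So~(\ref{eq-sys}) computes the $x_v^k$ in order of increasing $k$ and, for fixed $k$, of increasing $\phi_v$. Put $y_v^k=x_v^k-kh$, and choose $C$ such that $y_v^k\leq\phi_v+C$ for the initial values. By induction and~(\ref{eq-tt}), this bound holds for all $k$.

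A walk from $v$ to $w$ gives $y_w^k\geq y_v^{k-D}+W-hD$ for $k>D$. At a node $v$ of the given closed walk this reads $y_v^k\geq y_v^{k-D}$, with $D>0$. Hence $y_v$ is bounded below, and by strong connectivity so is every $y_w$.

Finally, $\limsup$ commutes with finite maxima, so the offsets $\limsup_k y_v^k$ define a stationary regime. Any stationary regime is a solution, and therefore grows at rate $h$.
\end{proof}

\section{Train dynamics on a line with a junction}

\subsection{The constraints}

The central part ($u=0$) runs from the merge $(0,0)$ to the divergence $(0,n_0)$. Each branch ($u=1,2$) runs from the divergence, also written $(u,0)$, back to the merge, also written $(u,n_u)$. Segment $(u,j)$, $1\leq j\leq n_u$, leads from node $(u,j-1)$ to node $(u,j)$. Here $n_0\geq1$ and $n_1,n_2\geq2$. We keep the notation of~\cite{SFCLG17}, but do not underline the minimum times.

\medskip
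\noindent
\begin{tabular}{@{}lp{0.72\columnwidth}@{}}
$t_{(u,j)}$ & minimum travel time, positive.\\
$s_{(u,j)}$ & minimum separation time, positive.\\
$b_{(u,j)}$ & $1$ if the segment initially holds a train, and $0$ otherwise; $\bar b_{(u,j)}=1-b_{(u,j)}$.\\
$T_u$, $S_u$ & sums of $t$ and of $s$ over part $u$.\\
$m_u$, $\bar m_u$ & sums of $b$ and of $\bar b$ over part $u$.\\
$m$, $\bar m$ & $m_0+m_1+m_2$ and $\bar m_0+\bar m_1+\bar m_2$.\\
$\Delta m$, $\Delta\bar m$ & $m_2-m_1$ and $\bar m_2-\bar m_1$.\\
$c_u$ & $1$ for $u=0$, and $2$ for $u=1,2$.
\end{tabular}
\medskip

At the divergence and at the merge, odd departures belong to branch~1 and even ones to branch~2. Accordingly, the time of the $k^{\text{th}}$ departure from a node is written $x^k$ on the central part, $x^{2k-1}$ inside branch~1, and $x^{2k}$ inside branch~2. These are the variables $\delta$ of~\cite{SFCLG17}, with the index on branch~1 lowered by one. A common growth rate $h$ thus means a headway $h_0=h$ on the central part and $h_1=h_2=2h$ on the branches.

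With this indexing, every segment carries the same two constraints, one for travel and one for separation:\footnote{The backshifts in~\cite{SFCLG17} are not printed consistently: compare its (12) with (31), its (17) with (36), and its diagonal blocks with (27). We use the factor $2$ on the branches and $1$ on the central part, as the routing rule and the denominators of the formula require.}
\begin{align}
  x^k_{(u,j)}&\geq x^{k-c_ub_{(u,j)}}_{(u,j-1)}+t_{(u,j)},\label{eq-fw}\\
  x^k_{(u,j-1)}&\geq x^{k-c_u\bar b_{(u,j)}}_{(u,j)}+s_{(u,j)}.\label{eq-bw}
\end{align}
Let $\mathcal G$ be the strongly connected graph of these constraints. Each segment gives a forward arc of weight $t$ and duration $c_ub$, and a backward arc of weight $s$ and duration $c_u\bar b$.

\subsection{Max-plus algebra modeling}

For $p=1,2$, the matrix $A^{(p)}$ of~\cite{SFCLG17} is the right-hand side of~(\ref{eq-sys}) for the graph $\mathcal G$ without the arcs of the first and last segments of branch $3-p$. The symbol $\oplus$ denotes the maximum of two such maps, and $\otimes$ their composition. Three systems must be distinguished.
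\begin{itemize}
\item The \emph{homogeneous system} $x=(A^{(1)}\oplus A^{(2)})x$ is~(\ref{eq-sys}) on $\mathcal G$. All variables are defined, and all constraints are imposed, at every $k$.
\item The \emph{two-step system} $x=(A^{(2)}\otimes A^{(1)})x$ is equation~(46) of~\cite{SFCLG17}.
\item The \emph{alternating system} imposes the constraints of branch $u$ only for $k\equiv u \pmod 2$, and those of the central part for all $k$. Each departure occurs as early as they allow. This is the dynamics of~\cite[Section~III]{SFCLG17}.
\end{itemize}
For a regular timetable, $k$ cancels from~(\ref{eq-fw}) and~(\ref{eq-bw}). Its feasibility is therefore the same whether the branch constraints are imposed at every step or at every second step.

\section{Analytical derivation of the traffic phases}

The formula of~\cite{SFCLG17} is
\[ h^*=\max\{h_{fw},h_{\min},h_{bw},h_{br}\}, \]
where
\begin{align*}
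 h_{fw}&=\max\left\{\frac{T_0+T_1}{m-\Delta m},\frac{T_0+T_2}{m+\Delta m}\right\},\\
 h_{\min}&=\max_{u,j}\ \big(t_{(u,j)}+s_{(u,j)}\big)/c_u,\\
 h_{bw}&=\max\left\{\frac{S_0+S_1}{\bar m-\Delta\bar m},\frac{S_0+S_2}{\bar m+\Delta\bar m}\right\},\\
 h_{br}&=\max\left\{\frac{T_1+S_2}{2(n_2-\Delta m)},\frac{S_1+T_2}{2(n_1+\Delta m)}\right\}.
\end{align*}
The six denominators in $h_{fw}$, $h_{bw}$ and $h_{br}$ are, for $u=1,2$,
\begin{equation}\label{eq-den}
  m_0+2m_u,\qquad \bar m_0+2\bar m_u,\qquad 2(m_u+\bar m_{3-u}).
\end{equation}

\begin{theorem}\label{thm-main}
Suppose that none of the numbers~(\ref{eq-den}) is zero.
\begin{enumerate}
\item The line has a regular timetable with headway $h$ if and only if $h\geq h^*$.
\item The homogeneous system has a stationary regime, whose headway is unique and equals $h^*$. For all initial values, all its variables satisfy $x_v^k=kh^*+O(1)$. In particular,
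\[ h_0=h_1/2=h_2/2=h^*. \]
\end{enumerate}
\end{theorem}

\begin{proof}
For $x^k_v=\phi_v+kh$, the constraints~(\ref{eq-fw}) and~(\ref{eq-bw}) of segment $(u,j)$ read, omitting its index on $t$, $s$ and $b$,
\[ t-c_ubh\ \leq\ \phi_{(u,j)}-\phi_{(u,j-1)}\ \leq\ c_u\bar bh-s. \]
Since $b+\bar b=1$, these ranges are all nonempty if and only if $h\geq h_{\min}$. Assume this.

Let $z=\phi_{(0,0)}-\phi_{(0,n_0)}$. The increments of $\phi$ sum to $-z$ along the central part and to $z$ along each branch, and no other relation ties them. Adding the ranges along each part, we see that a timetable exists if and only if some $z$ lies in the three nonempty intervals
\begin{align*}
  I_0&=[\,S_0-\bar m_0h,\ \ m_0h-T_0\,],\\
  I_u&=[\,T_u-2m_uh,\ \ 2\bar m_uh-S_u\,],\qquad u=1,2.
\end{align*}
They meet if and only if no left end exceeds the right end of another interval, that is, for $u=1,2$,
\begin{align}
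  T_0+T_u&\leq(m_0+2m_u)\,h,\label{eq-i1}\\
  S_0+S_u&\leq(\bar m_0+2\bar m_u)\,h,\label{eq-i2}\\
  T_u+S_{3-u}&\leq2(m_u+\bar m_{3-u})\,h.\label{eq-i3}
\end{align}
These say $h\geq h_{fw}$, $h\geq h_{bw}$ and $h\geq h_{br}$, which proves~1).

Each condition on $h$ has the form $W\leq hD$ for a closed walk of $\mathcal G$. For $t+s\leq c_uh$, go forth and back on the segment. For~(\ref{eq-i1}) and~(\ref{eq-i2}), go round the central part and branch $u$, forward and backward respectively. For~(\ref{eq-i3}), go forward on branch $u$ and backward on the other branch. At $h=h^*$ one of these conditions is an equality, so Lemma~\ref{lem} gives~2).
\end{proof}

\begin{corollary}\label{cor-freq}
If none of the numbers~(\ref{eq-den}) is zero, the frequencies of the homogeneous system are $f_0=2f_1=2f_2=1/h^*$. Otherwise this system is blocked: it has no finite solution.
\end{corollary}

\begin{proof}
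The first claim follows from Theorem~\ref{thm-main}. A zero in~(\ref{eq-den}) gives a closed walk with $D=0<W$, along which the constraints add up to $x^k_v\geq x^k_v+W$.
\end{proof}

This accounts for the eight traffic phases of~\cite{SFCLG17}. Six of them correspond to the six ways in which the left end of one interval can touch the right end of another. In the seventh, the range of one segment shrinks to a point. The eighth is the blocked phase.

\section{Traffic phases of the two-step and alternating systems}\label{sec-other}

We now show why Theorem~\ref{thm-main} is stated for the homogeneous system, and what holds for the other two.

\subsection{The two-step system}

Let $n_0,n_1,n_2$ be odd, as in the case drawn in~\cite{SFCLG17}. The nodes then split into two classes such that every segment joins one class to the other. Call $V_1$ the class of the divergence, and $V_2$ that of the merge. Let $h'_{\min}$ be $h_{\min}$ computed without the four end segments of the branches.

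\begin{proposition}\label{prop-two}
Suppose that $n_0,n_1,n_2$ are odd and that none of the numbers~(\ref{eq-den}) is zero. Let $\{p,q\}=\{1,2\}$. In every solution of the two-step system, the variables of $V_p$ grow at the rate
\[
\chi_p=\max\Big\{h'_{\min},\tfrac{T_0+T_p}{m_0+2m_p},\tfrac{S_0+S_q}{\bar m_0+2\bar m_q},\tfrac{T_p+S_q}{2(m_p+\bar m_q)}\Big\}.
\]
\end{proposition}

\begin{proof}
Put $\xi=x$ on $V_p$ and $\xi=A^{(1)}x$ on $V_q$. Then $\xi=A^{(2)}\xi$ on $V_p$ and $\xi=A^{(1)}\xi$ on $V_q$. So $\xi$ solves~(\ref{eq-sys}) on $\mathcal G$ with four arcs deleted: the backward arcs of the end segments of branch $p$, and the forward arcs of the end segments of branch $q$. This graph is still strongly connected.

Repeat the proof of Theorem~\ref{thm-main}. The ranges of the four end segments become half-lines, so $I_p$ loses its right end and $I_q$ its left end. The conditions that remain are $h\geq h'_{\min}$, (\ref{eq-i1}) and~(\ref{eq-i3}) for $u=p$, and~(\ref{eq-i2}) for $u=q$. Their closed walks use no deleted arc, so Lemma~\ref{lem} applies at $h=\chi_p$.
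\end{proof}

Thus $\max\{\chi_1,\chi_2\}=h^*$, unless $h^*$ is attained only at end segments of the branches. However, $\chi_1$ and $\chi_2$ can differ. The classes $V_1$ and $V_2$ are the two connected components of the graph in~\cite[Fig.~2]{SFCLG17}, so the irreducibility required by the spectral theorem fails there.

\subsection{A counterexample}

Take $n_0=3$ and $n_1=n_2=5$, with a single train, on segment $(0,1)$. Let all times $t$ and $s$ equal $1$, except that $t=2$ on branch~2. Then $T_0+T_1=8$, $T_0+T_2=13$, $h_{\min}=2$, $h_{bw}=2/3$ and $h_{br}=3/2$. Hence $h^*=13$.

Proposition~\ref{prop-two} gives $\chi_1=8$ and $\chi_2=13$. The two-step system has no common growth rate, so~\cite[Theorem~2]{SFCLG17} is false as printed.

In the alternating system the lone train is never held. Its laps take $8$ and $13$ time units in turn, so the average headway is $21/2$. This also differs from $h^*$.

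\subsection{The alternating system}

The alternating system can beat $h^*$ by spacing its departures unevenly. To give its exact headway, we use the following notation.

\medskip
\noindent
\begin{tabular}{@{}lp{0.76\columnwidth}@{}}
$a_j$ & $t_{(0,j)}+s_{(0,j)}$.\\
$a$, $a'$ & $\max_j a_j$ and $a_1+a_{n_0}$.\\
$\rho$, $\bar\rho$ & the remainders of $m_0$ and of $\bar m_0$ modulo $2$.
\end{tabular}
\medskip

\begin{theorem}\label{thm-alt}
Suppose that $m_0+2m_u>0$ and $\bar m_0+2\bar m_u>0$ for $u=1,2$. For all initial values, the departures of the alternating system satisfy $x_v^k=k\tilde h+O(1)$, where $\tilde h=\max\{\tilde h_{fw},h_{\min},\tilde h_{bw},\tilde h_{br}\}$ and
\begin{align*}
 \tilde h_{fw}&=\max_{u=1,2}\left\{\frac{T_0+T_u+\rho a}{m_0+2m_u+\rho},\frac{2T_0+T_1+T_2}{2m}\right\},\\
 \tilde h_{bw}&=\max_{u=1,2}\left\{\frac{S_0+S_u+\bar\rho a}{\bar m_0+2\bar m_u+\bar\rho},\frac{2S_0+S_1+S_2}{2\bar m}\right\},\\
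 \tilde h_{br}&=\max_{u=1,2}\ \frac{T_u+S_{3-u}+a'}{2(m_u+\bar m_{3-u})+2}.
\end{align*}
\end{theorem}

\begin{proof}
Unfold $\mathcal G$ over its period in the usual way. Each central node gets an odd and an even copy, and a central arc changes the parity by its duration. Branch $u$ has the parity of $u$ and is attached to the copies of that parity. The alternating system is~(\ref{eq-sys}) on this graph, at the indices $k$ having the parity of the node; the other indices form an independent system. A round trip on a central segment has duration $1$ and changes the copy, so the graph is strongly connected.

Call $W-\tilde hD$ the \emph{gain} of a walk. A round trip on any segment has gain at most $0$, because $\tilde h\geq h_{\min}$. On central segment $j$, its gain is $a_j-\tilde h\leq a-\tilde h\leq0$. The arcs of any walk in the central part can be grouped into the direct route between its ends and some round trips.

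We claim that no elementary cycle has positive gain. This is now clear for cycles in the central part and for round trips on a branch segment. Any other elementary cycle cannot turn back inside a branch, so it crosses one or both branches from end to end, once each.
\begin{itemize}
\item \emph{Only branch $u$, forward.} The central walk joins copies of equal parity, so its duration is even and it contains at least $\rho$ round trips. The gain is at most $T_0+T_u+\rho a-(m_0+2m_u+\rho)\tilde h\leq0$.
\item \emph{Both branches, forward.} The gain is at most $2T_0+T_1+T_2-2m\tilde h\leq0$.
\item \emph{One or both branches, backward.} The same bounds hold with $S,\bar m,\bar\rho$ in place of $T,m,\rho$.
\item \emph{Branch $u$ forward, the other backward.} One central walk joins the two copies of the merge, so it contains a round trip on segment $1$. The other joins the two copies of the divergence, so it contains one on segment $n_0$. The gain is at most $T_u+S_{3-u}+a'-2(m_u+\bar m_{3-u}+1)\tilde h\leq0$.
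\end{itemize}
Removing cycles from a walk therefore never lowers its gain. Hence the largest gain $\phi_v$ of a walk ending at $v$ is finite, and $\phi$ satisfies~(\ref{eq-tt}) with $h=\tilde h$.

It remains to find a closed walk of gain zero. The value $h_{\min}$ is the ratio $W/D$ of a round trip made twice. Each fraction in the theorem is the ratio of the corresponding walk above, taken with only the round trips counted in its bound; the $\rho$ or $\bar\rho$ round trips are made on a segment with $a_j=a$. These walks close up, except the two-branch forward walk when $\rho=0$ and the two-branch backward walk when $\bar\rho=0$. In those cases the two-branch fraction is a weighted average of the two one-branch fractions and can be dropped. So $\tilde h$ is attained by a closed walk, and Lemma~\ref{lem} applies.
\end{proof}

\begin{corollary}\label{cor-eq}
Suppose that none of the numbers~(\ref{eq-den}) is zero. Then $\tilde h\leq h^*$, with equality if and only if at least one of the following holds:
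\begin{itemize}
\item $h^*=h_{\min}$;
\item $h^*=h_{fw}$, and either $m_0$ is even or the two fractions in $h_{fw}$ are equal;
\item $h^*=h_{bw}$, and either $\bar m_0$ is even or the two fractions in $h_{bw}$ are equal.
\end{itemize}
\end{corollary}

\begin{proof}
Each fraction in Theorem~\ref{thm-alt} is an average, with positive weights, of one or two fractions of $h^*$ and possibly of some numbers $a_j\leq h_{\min}$. Hence $h_{\min}\leq\tilde h\leq h^*$. If $h^*>h_{\min}$, such an average equals $h^*$ exactly when it involves no $a_j$ and all its fractions equal $h^*$.
\end{proof}

Each fraction $W/N$ in $h_{fw}$, $h_{bw}$ or $h_{br}$ is replaced in Theorem~\ref{thm-alt} by one that is at least $W/(N+2)$. The relative difference between $h^*$ and $\tilde h$ is therefore small when the numbers~(\ref{eq-den}) are large.

\section{Conclusion and future work}

The headway formula of~\cite{SFCLG17} expresses that three intervals meet. When it has no zero denominator, it is exact for regular timetables and for the homogeneous system. For the alternating system it is then an upper bound, attained in the cases listed in Corollary~\ref{cor-eq}. Natural next cases for the interval argument are lines with more than two branches and lines whose dwell times depend on the passenger demand.

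\end{document}
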